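# Choosing Interventions Adaptively for Causal Order: Sharp Threshold & Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\epsilon$-interventional faithfulness, an intervention on one variable reveals its descendants. Chevalley, Schwab and Mehrjou bounded the error of a causal order obtained from randomly placed interventions, and left open how much active selection of the targets could help. We settle this question for Erdős–Rényi DAGs with $d$ variables and edge probability $p_e=d^{-\alpha+o(1)}$, $0<\alpha<2/3$. The answer depends on the ratio $\rho=p_{int}/\sqrt{p_e}$, where $p_{int}$ is the fraction of targeted variables. The best adaptive policy multiplies the best non-adaptive error by $(1-\rho^2)_++o(1)$. Exact recovery of a causal order has a sharp threshold at $d\sqrt{p_e}$ adaptive interventions, whereas a non-adaptive design must target almost every variable. A simple algorithm, SweepSort, attains the whole curve, and the lower bound holds for every policy. Over all $\alpha\in(0,1)$, exact recovery is cheapest at $\alpha=2/3$, where it takes $d^{2/3+o(1)}$ interventions.

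## 1 Introduction

A perturbation screen intervenes on one variable at a time and records which other variables respond. Chevalley et al. (2025a) showed that these responses alone say a great deal about the causal order. They guarantee an exact order when all $d$ variables are targeted. When each variable is targeted independently with probability $p_{int}$, their bound on the expected number of misordered edges in an Erdős–Rényi DAG is $(1-p_{int})^2d/p_{int}$. Their conclusion suggests that choosing each target in the light of earlier results might give better guarantees.

Their simulations also contain an unexplained quantity. To arrange different settings on one axis, they use $p_{int}/\sqrt{p_e}$, which they call the *effective intervention ratio*. It appears in none of their theorems.

We show that this ratio determines the value of active selection. When it is small, no policy improves appreciably on random targets. As it increases to one, the optimal error falls to zero. Above one, an exact causal order can be found and certified. For example, at $p_e=d^{-1/2}$ the graph has about $d^{3/2}/2$ edges, and $(1+o(1))d^{3/4}$ adaptive interventions are necessary and sufficient to order all of them. With the same budget, the bound above is of order $d^{5/4}$.

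The main difficulty is the lower bound. A policy sees many descendant sets, and it could try to use them to find targets that resolve several remaining edges at once. We prove that, to first order, it gains only one edge per intervention, namely an edge that contains the target.

## 2 Related work

**Causal ordering.** Grouping and ordering variables by the changes to which they respond is due to Tian and Pearl (2001). The signatures used below are their device. Chevalley et al. (2025a) introduced $\epsilon$-interventional faithfulness and the Intersort score, and identified the set of variables whose perturbation resolves a given edge. Their closed-form Erdős–Rényi bound is stated under a weaker assumption, in which only direct effects need be visible. Later work made the score differentiable (Chevalley et al., 2024) and studied the concentration of its error (Chevalley et al., 2025b), still with random targets. Our proofs use none of these results. Mazaheri et al. (2026) weaken the faithfulness assumption and recover the graph adaptively, beginning with an intervention on every variable. Reisach et al. (2026) sort random DAGs by an observational statistic.

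**Intervention design.** Classical results start from a Markov equivalence class learned through conditional independences (Hauser and Bühlmann, 2014; Choo et al., 2022). In that model, dense random DAGs need only a bounded expected number of interventions (Katz et al., 2019). It requires ordinary faithfulness and causal sufficiency, neither of which is assumed here.

**Probabilistic tools.** The random DAG is that of Barak and Erdős (1984). The birth chain for its descendant sets is classical (Simon et al., 1993), and the urn in Lemma 3 is a $q$-Pólya urn (Gnedin and Olshanski, 2009). Trapping a fixed point between iterates of a decreasing map is familiar from games on random trees (Holroyd and Martin, 2021). Ódor and Thiran (2021) compare adaptive and non-adaptive queries for a different problem, that of locating one vertex in a known random graph.

## 3 Adaptive causal ordering: Definitions

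**Causal graph.** For a DAG $\mathcal G$, let $\mathrm{AN}[v]$ and $\mathrm{DE}[v]$ be the ancestors and descendants of $v$, both *including* $v$. For a set $J$, put $\mathrm{DE}[J]=\bigcup_{v\in J}\mathrm{DE}[v]$.

**Random DAG.** The $d$ variables are arranged in a hidden, uniformly random order. Each forward edge is present independently with probability $p_e=d^{-\alpha+o(1)}$, where $\alpha\in(0,1)$ is fixed. Limits are taken as $d\to\infty$, and
$$N=d\sqrt{p_e}.$$

**Top order divergence.** $D_{top}(\mathcal G,\pi)$ is the number of edges $i\to j$ with $\pi(i)>\pi(j)$ (Rolland et al., 2022). It vanishes exactly when $\pi$ is a causal order.

**Policy.** A policy selects targets one at a time, possibly at random, and observes $\mathrm{DE}[v]$ for each target $v$. It stops with a target set $\mathcal I$ and outputs a permutation. It may know $p_e$ and use unlimited computation. A policy is *passive* if $\mathcal I$ is independent of $\mathcal G$. With $p_{int}=\mathbb E|\mathcal I|/d$, the effective intervention ratio is $\mathbb E|\mathcal I|/N$.

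**Signatures and ties.** The *signature* of $u$ is $\mathrm{AN}[u]\cap\mathcal I$, which the policy observes. Two variables outside $\mathcal I$ are *tied* if their signatures agree. A *class* is a maximal set of two or more tied variables. Let $T$ be the number of edges with tied ends. The *signature sort* orders variables by signature size, puts targets first among equal sizes, and breaks the remaining ties uniformly at random.

## 4 What $\epsilon$-interventional faithfulness reveals

The assumption of Chevalley et al. (2025a) is that intervening on $v$ moves the marginal of another variable by more than $\epsilon$ exactly when that variable descends from $v$. Every policy can therefore be run from the interventional distributions.

The assumption guarantees no further information. On any DAG, set
$$X_j:=\zeta_j+2\cdot\mathbf 1\{X_i\ge2\text{ for some parent }i\text{ of }j\},$$
with independent $\zeta_j$ uniform on $[0,1]$, and let an intervention make its target uniform on $[2,3]$. The observational law does not depend on the graph. An intervention on $v$ shifts this product law by $2$ in the coordinates $\mathrm{DE}[v]$. The model is $\epsilon$-interventionally faithful in Wasserstein distance for $\epsilon<2$, and rescaling covers every $\epsilon$. Our lower bounds thus apply to every method whose guarantee rests on this assumption alone, even if it sees the full joint distributions.

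**Lemma 1.** *The signature sort misorders only tied edges, each with probability $1/2$. Every policy satisfies $\mathbb E D_{top}\ge\mathbb ET/2$. For every policy, the probability that $D_{top}=0$ while $n$ vertex-disjoint tied edges remain is at most $2^{-n}$.*

The design problem is therefore to leave as few tied edges as possible. All proofs are in Appendix A.

## 5 The value of adaptive selection

**Theorem 1 (sharp threshold).** *Let $0<\alpha<2/3$ and fix $\rho>0$.*

1. *If $\rho>1$, some policy with at most $\rho d\sqrt{p_e}$ targets outputs a causal order with probability $1-o(1)$.*
2. *If $\rho<1$, every policy with at most $\rho d\sqrt{p_e}$ targets does so with probability $o(1)$.*
3. *For every fixed $c<1$, every passive policy with at most $cd$ targets does so with probability $o(1)$.*

We also determine the optimal error below the threshold. Let $\mathcal R_{\rm ad}(\rho)$ be the infimum of $\mathbb ED_{top}$ over policies with $\mathbb E|\mathcal I|\le\rho N$. Define $\mathcal R_{\rm pa}(\rho)$ in the same way over passive policies.

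**Theorem 2 (optimal error).** *Let $0<\alpha<2/3$ and fix $\rho>0$. Then*
$$\mathcal R_{\rm pa}(\rho)=\frac{d\sqrt{p_e}}2\Big(\frac1\rho+o(1)\Big),\qquad \mathcal R_{\rm ad}(\rho)=\frac{d\sqrt{p_e}}2\Big(\Big(\frac1\rho-\rho\Big)_++o(1)\Big).$$

Here is the intuition. An edge $i\to j$ can be resolved from a distance by a target in $\mathrm{AN}[j]\setminus\mathrm{AN}[i]$. For each $s\ll1/p_e$, about $dp_e$ edges have a difference set of size $s$. Random targets therefore leave about $dp_e/p_{int}=N/\rho$ tied edges. An adaptive policy can also place each of its $\rho N$ targets on an edge that would otherwise survive. This accounts for the term $-\rho$.

For sparser graphs, the first variables in the hidden order dominate the cost.

**Corollary 1.** *For every $\alpha\in(0,1)$, the least number of adaptive interventions that yields a causal order with probability at least $1/2$ is $d^{\max(1-\alpha/2,\ \alpha)+o(1)}$.*

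## 6 SweepSort

Spending $\delta N$ interventions at random and then one on each remaining tied edge costs about $(\delta+1/\delta)N\ge2N$. To reach $N$, an intervention that resolves its own edge must also resolve edges further downstream. SweepSort achieves this by visiting ties in a suitable order. It has parameters $\delta>0$ and $\theta\in(0,1]$.

### 6.1 SweepSort step 1: A random pilot

Target each variable independently with probability $\delta\sqrt{p_e}$, and call this set $R$. Its classes are the *pilot classes*. Give each variable an independent uniform priority and an independent coin with success probability $\theta$. A pilot class is *active* if the coin of its highest-priority member succeeds.

### 6.2 SweepSort step 2: A sweep from causes to effects

Visit the active classes in nondecreasing order of pilot signature size. Within a class, visit the members in decreasing priority. Target the current member if it is still tied with another variable, given all interventions so far. Finally, output the signature sort.

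**Theorem 3.** *Let $0<\alpha<2/3$, and let $\rho$ be the positive root of $\rho=\delta+\theta/\rho$. For SweepSort,*
$$\frac{|\mathcal I|}N\to\rho\ \text{ in }L^1,\qquad \limsup\frac{\mathbb ET}N\le\frac{1-\theta}\rho=\frac1\rho-\rho+\delta .$$
*If $\theta=1$, the algorithm leaves no ties, and so returns a causal order, on every DAG.*

With $\theta=1$ and $\delta$ small, almost the whole budget is spent adaptively and the cost approaches $N$.

## 7 Discussion and conclusion

For $0<\alpha<2/3$, the effective intervention ratio determines the gain from active selection to first order, and a pilot followed by one sweep is asymptotically optimal. Any further improvement must use more than $\epsilon$-interventional faithfulness, such as effect sizes in a parametric model or conditional independences.

The results assume that shifts are detected without error. They are asymptotic, the proofs give slow convergence, and we report no experiments. We do not determine the leading constant for $\alpha\ge2/3$, and we do not treat constant $p_e$ or bounded average degree.

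## Appendix A: Proofs of theorems

### A.1 Proof of Lemma 1

Along an edge $i\to j$, the signature can only grow. If it grows strictly, the signature sort is correct. Otherwise $j\notin\mathcal I$, and either $i\in\mathcal I$ is placed first or the edge is tied.

For the lower bounds, condition on the policy's randomness and observations. This fixes its output. The conditional law of $\mathcal G$ is the prior restricted to graphs with the observed descendant sets, and it is invariant under permuting labels within classes. Apply an independent uniform permutation of this kind. Each tied edge is then misordered with probability $1/2$, independently for vertex-disjoint edges. ∎

### A.2 Conventions

From now on, vertices are named by their hidden positions $1,\dots,d$. We extend the random graph to $\mathbb Z$, which does not change ancestry within $[1,d]$. Put
$$p=p_e,\quad q=1-p,\quad\mu=-\log q,\quad\ell=\log(1/p),\quad a(n)=q^{-n}-1,$$
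$$\eta=\ell^{-11},\quad m=\lceil\ell^{24}\rceil,\quad b=\lceil\eta/p\rceil,\quad H=\lceil\sqrt\ell/p\rceil,\quad\Gamma=\lceil\ell^2/p\rceil,\quad\bar n=b\sqrt p .$$
Then $\ell\asymp\log d$, $q^{-H}=p^{-o(1)}$ and $\bar n=p^{-1/2+o(1)}$. In A.5–A.8 we assume $\alpha<2/3$, so that $p^{-1-o(1)}=o(N)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-C})$ for every $C$. Such failures do not affect our expected counts.

Besides Hoeffding's inequality, we use two standard results.

* **Freedman (1975).** If a martingale has increments bounded by $c$ and total conditional variance at most $w$, then $P(\sup_t|M_t-M_0|\ge u)\le2\exp(-u^2/(2w+2cu))$.
* **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $h_1,\dots,h_n:\mathbb R\to[0,1]$ be independent random $C$-Lipschitz functions, let $Y\subset\mathbb R^n$ be finite, and let $\varepsilon_k$ be independent fair signs. Then
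$$\mathbb E\max_{y\in Y}\Big|\sum_k\big(h_k(y_k)-\mathbb Eh_k(y_k)\big)\Big|\le2\sqrt n+4C\,\mathbb E\max_{y\in Y}\Big|\sum_k\varepsilon_ky_k\Big|.\tag{1}$$

### A.3 Growth of descendant sets

Let $n_J(x)=|\mathrm{DE}[J]\cap(-\infty,x)|$. Define
$$t_v=\min\{x:n_v(x)=m\},\qquad a_v(x)=pm\,q^{t_v-x},$$
and let $\beta_v$ be the $m$-th largest element of $\mathrm{AN}[v]$.

**Lemma 2.**

1. *The variable $W=mq^{v-\beta_v}$ converges in law to $\mathrm{Exp}(1)$, and $P(W\ge w)\le e^{-w/2}$. Also $P(t_v>v+H)=o(1)$, and w.o.p. $t_v\le v+\Gamma$ and $\beta_v\ge v-\Gamma$.*
2. *W.o.p., for all nonempty $J\subseteq[1,d]$ and all $x\le y$ with $m|J|\le n_J(x)\le1/p$,*
$$a(n_J(y))=(1+O(\eta))\,q^{x-y}a(n_J(x)).$$
*In particular, $a(n_v(y))=(1+O(\eta))a_v(y)$ for $y\ge t_v$. The mirror statements hold for ancestors.*
3. *W.o.p., for all $J\subseteq[1,d]$ with $|J|\le p^{-0.6}$ and all $y$,*
$$a(n_J(y))\le(1+O(\eta))\sum_{v\in J}a_v(y)+O(p^{0.2}).$$

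*Proof.* Scan positions in increasing order. When $n$ descendants have been found, the next position is a descendant with probability $1-q^n$. The same holds for ancestors in decreasing order.

(1) Both $t_v-v-1$ and $v-\beta_v$ have the law of $\sum_{n=1}^{m-1}\lceil\mathcal E_n/(n\mu)\rceil$, with independent standard exponentials $\mathcal E_n$. The variable $U=\exp(-\sum_n\mathcal E_n/n)$ is distributed as the minimum of $m-1$ uniforms, and $q^mU\le q^{v-\beta_v}\le U$. This gives the claims about $W$, and also $P(v-\beta_v\ge h)\le mq^{h-m}$, which gives the others.

(2) Let $Z_t$ be the chain that increases by $B_t\sim\mathrm{Bernoulli}(1-q^{Z_t})$, started from $n\le2/p$. Then $M_t=q^ta(Z_t)/a(n)$ satisfies
$$M_{t+1}=M_t\Big(1+p\Big(\frac{B_t}{1-q^{Z_t}}-1\Big)\Big).$$
It is a martingale with conditional step variance $M_tp^2q^t/a(n)$. While $M_t\le2$, its increments are at most $4/n$ and its total conditional variance is at most $2/n$, since $a(n)\ge pn$. Freedman's inequality gives
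$$P(\sup_t|M_t-1|>\eta)\le2e^{-c\eta^2n}\tag{2}$$
for an absolute constant $c>0$.

Fix $J$ with $m|J|\le1/p$. From the first position at which $n_J=m|J|$, the process $n_J$ can be coupled between the chains started from $m|J|$ and $(m+1)|J|$. The latter allows for members of $J$ not yet reached. The two initial values of $a$ have ratio $1+O(1/m)$. The claim for $J$ therefore fails with probability at most $4e^{-c\ell^2|J|}$. Sum over the at most $d^k$ sets of each size $k$.

(3) Let $x$ be the first position with $n_J(x)=M:=\lceil p^{-0.8}\rceil$. For $y<x$ the left side is $O(p^{0.2})$. By part 2,
$$pM\le p\sum_{v\in J}n_v(x)\le pm|J|+(1+O(\eta))\sum_{v\in J}a_v(x).$$
Here $m|J|=O(\eta M)$ and $a(M)=(1+O(\eta))pM$. This proves the claim at $x$, and part 2 extends it to $y\ge x$. ∎

### A.4 Ties left by random targets

**Lemma 3.** *Let $\alpha\in(0,1)$, and target each variable independently with probability $r=\delta\sqrt p$. W.o.p., every tied pair $i<j$ has $j-i\le2\Gamma$. The expected number of tied pairs with $i>2\Gamma$, adjacent or not, is at most $(1+o(1))N/\delta$.*

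*Proof.* A tie requires the targets to miss $\Delta=\mathrm{AN}[i]\,\triangle\,\mathrm{AN}[j]$. W.o.p. no pair with $|\Delta\cap[1,d]|\ge s:=\ell^2/r$ is tied. By Lemma 2, w.o.p. each $j\in[1,d]$ has more than $\ell/p$ ancestors in $[j-2\Gamma,j]$. This proves the first claim.

Fix $2\Gamma<i<j\le i+2\Gamma$. Scan downwards from $j$ to find the elements of $\mathrm{AN}[i]\cup\mathrm{AN}[j]$. Pause on finding either a common ancestor, possibly $i$, or five elements of $\Delta$. Let $k$ be the number of elements of $\Delta$ found.

*Case $k=1$.* Then $i$ is the last parent of $j$, which has probability $pq^{j-i-1}$. Resume the scan. With $u$ common ancestors and $n$ elements of $\Delta$ found, the next vertex found lies in $\Delta$ with probability $q^u(1-q^n)/(1-q^{u+n})$. Induction on $h$ shows that, when $u+n=h+1$,
$$P(n=l)=\frac{pq^{l-1}}{1-q^h},\qquad1\le l\le h.$$
The value $h=\lfloor\ell/p\rfloor$ is reached inside $[1,d]$ w.o.p. At that time $\mathbb E(1-r)^n\le(1+o(1))p/r$. Summing over $i$ and $j$ gives at most $(1+o(1))dp/r=(1+o(1))N/\delta$ ties.

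*Case $k\ge2$.* Resume the scan for $t=\lceil0.89\ell/p\rceil$ steps. W.o.p. it stays inside $[1,d]$. By comparison with the chain in (2) started from $m$, w.o.p. it finds fewer than $p^{-0.9}$ vertices. Until that size is reached, each position other than $i$ joins $\Delta$ with probability at least $np'$, where $p'=pq^{p^{-0.9}}\sim p$. Indeed, it suffices to have exactly one edge into the vertices found, ending in $\Delta$.

Put $\kappa=k-\frac12$ and $\chi(n)=\prod_{l=k}^{n-1}(1-\kappa/l)\asymp n^{-\kappa}$. Each such step multiplies the conditional mean of $\chi(n)$ by at most $1-\kappa p'$. By Markov's inequality, the conditional probability of ending with $n\le s$ is
$$O\big((se^{-p't})^\kappa\big)=p^{0.39\kappa-o(1)}.$$

For $k=5$ this is $O(p^{1.7})$. For $2\le k\le4$ it is $O(p^{0.58})$, and this case itself has probability $O(p)$. It requires either an edge from $i$ to one of at most four found vertices, or two edges from one of the first five found vertices to earlier ones. The $O(d\Gamma)$ pairs therefore contribute $O(d\Gamma p^{1.58})=o(N)$. ∎

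If $\alpha<2/3$, the interval $[1,4\Gamma]$ has $o(N)$ vertices and spans $o(N)$ edges in expectation. Lemmas 1 and 3 with $\delta=\rho$ thus give the upper bound on $\mathcal R_{\rm pa}$.

### A.5 Candidate edges

We now isolate the edges that are likely to remain tied. Fix a constant $K\ge2$, which tends to infinity only after $d$ does. Implicit constants may depend on $K$.

Let $L$ be the least integer with $q^L\le K\sqrt p$, so $L\sim\ell/(2p)$. An edge $u\to w$ is *short* if $w-u\le L$, and *long* otherwise. A vertex is *thin* if it has at most one short incoming edge. This has probability $p^{1/2-o(1)}$.

A *candidate* is a short edge $c=(i,j)$ whose head $j$ is thin and for which
$$\sigma_c:=mq^{j-\beta_i}\in[1/K,K].$$
Thus $j-\beta_i=O((\log\ell)/p)=o(H)$. We always write $i,j$ for the ends of $c$.

Let $R$ be the pilot set when analysing SweepSort or its first step, and empty otherwise. For translation invariance we extend $R$ independently to $\mathbb Z$, though only its elements in $[1,d]$ are targets.

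A vertex is *special* if it is thin or in $R$. A special vertex $u$ is *crowded* if it is both, or if a walk in $[u-5H,u+5H]$ made of at most five monotone paths joins it to another special vertex. Then
$$P(u\text{ is crowded})\le p^{1-o(1)}.\tag{3}$$
To see this, erase loops from the walk. The expected number of resulting paths from $u$ is $O((1+p)^{5(10H+1)})=p^{-o(1)}$. Given that a path is present, its ends are independently special, each with probability at most $p^{1/2-o(1)}$.

A special vertex $u$ is *regular* if it is not crowded and $t_u\le u+H$. A candidate is regular if its head is. A regular candidate avoids $R$ and shares no vertex with another candidate. All these notions depend only on $R$ and the short edges.

Let $\nu$ be the measure $Ke^{-\sigma}\,d\sigma/\sigma$ on $[1/K,K]$.

**Lemma 4.** *Fix a continuous $\omega\ge0$ on $[1/K,K]$, and choose one of $\beta_i,t_i,t_j$ as the anchor of a candidate. For any interval $Y$ of $b$ positions,*
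$$\frac1{\bar n}\sum_{c\text{ anchored in }Y}\omega(\sigma_c)\to\nu(\omega)\quad\text{in }L^1,$$
*whether the sum is over all candidates or only regular ones. Likewise, the number of regular $v\in R$ with $t_v\in Y$, divided by $\bar n$, tends to $\delta$ in $L^1$ when $R$ is the pilot set.*

*Proof.* Extend $\omega$ by zero. By translation invariance, Lemma 2(1) and dominated convergence, the sum over all candidates has mean
$$b\sum_{h=1}^Lpq^{L-1}\,\mathbb E\omega(Wq^h)=\Big(K\int_0^\infty\mathbb E\omega(\mathcal Ee^{-y})\,dy+o(1)\Big)\bar n=(\nu(\omega)+o(1))\bar n,$$
where $\mathcal E\sim\mathrm{Exp}(1)$. Irregular candidates contribute $o(\bar n)$ in expectation. This follows from (3), Lemma 2(1), and the independence of $t_j$ from the candidate event.

For the second moment, let $S_c$ consist of the last $m$ elements of $\mathrm{AN}[i]$ and the first $m$ elements of each of $\mathrm{DE}[i]$ and $\mathrm{DE}[j]$. The event that $c$ is a candidate with these three sets prescribed depends only on edge indicators incident to $S_c$. It determines $\sigma_c$ and the anchor.

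Two regular candidates anchored in $Y$ have disjoint sets $S_c,S_{c'}$ with no edge between them. Given the absence of such edges, the two prescribed events are independent. So the probability that both occur, with no edge between the sets, is at most $q^{-9m^2}=1+o(1)$ times the product of their probabilities. The regular sum therefore has second moment at most $O(\bar n)+(\nu(\omega)+o(1))^2\bar n^2$, and variance $o(\bar n^2)$.

For $R$, use the same argument with the first $m$ elements of $\mathrm{DE}[v]$. ∎

Henceforth we consider only candidates within $[1,d]$. A *bin* is an interval $[x,x+b)$ with $x\in\mathcal X:=b\mathbb Z\cap[3\Gamma,d-\Gamma]$, so $|\mathcal X|\sim N/\bar n$.

For a candidate with $\beta_i\in[x,x+b)$, put $A_c=\mathrm{AN}[i]\cap[x,\infty)$. Let $\mathcal B_x$ consist of those for which $A_c$ contains no thin vertex and is disjoint from every other such $A_{c'}$. It includes every regular candidate with $\beta_i$ in the bin. Hence Lemma 4 applies to sums over $\mathcal B_x$, and in expectation only $o(N)$ candidates are irregular or lie outside $\bigcup_x\mathcal B_x$.

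### A.6 Loads and resistances

For $J\subseteq[1,d]$, define
$$U_c(J)=\mathrm{DE}[J\setminus\mathrm{AN}[i]]\cap(-\infty,j-L),\qquad\Lambda_c(J)=\frac{\sigma_c}K\,a(|U_c(J)|).$$
We call $\Lambda_c(J)$ the *load* on $c$. Say that $c$ is *split* if $j$ has a parent in $U_c(\mathcal I)$. Equivalently, some target other than $j$ lies in $\mathrm{AN}[j]\setminus\mathrm{AN}[i]$. A candidate is tied exactly when it is unsplit and neither end is a target.

Put
$$f_c(t)=\frac{\sigma_c}{\sigma_c+Kt},\qquad F(t)=\int\frac{\sigma}{\sigma+Kt}\,d\nu=\int_{1/K}^K\frac{e^{-\sigma}\,d\sigma}{t+\sigma/K}.$$
As $K\to\infty$, $F(t)$ increases to $1/t$.

Let $\mathcal F$ be generated by the short edges, the labels, $R$ and the policy's randomness. Let $\mathcal F_x$ also include all long edge indicators except those entering heads of $\mathcal B_x$.

**Lemma 5.** *For every policy there are random "resistances" $\tau_c$ such that $c$ is unsplit exactly when $\tau_c\ge\Lambda_c(\mathcal I)$. Given $\mathcal F$, they are independent with $P(\tau_c\ge t)=f_c(t)$. The same holds for $(\tau_c)_{c\in\mathcal B_x}$ given $\mathcal F_x$.*

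*Proof.* Answer each intervention $v$ by deciding membership in $\mathrm{DE}[v]$ from left to right. At the head of $c=(i,j)$, inspect nothing if $i\in\mathrm{DE}[v]$. Otherwise inspect, in increasing order of $u$, all uninspected indicators of edges $u\to j$ with $u\in\mathrm{DE}[v]$ and $u<j-L$.

When the policy stops, exactly the indicators with $u\in U_c(\mathcal I)$ have been inspected for $c$. Continue through its remaining long edge indicators in decreasing order. Each indicator is inspected once and is chosen using only earlier outcomes and edges that are not of this type. Under either conditioning, the outcomes for the candidates concerned are therefore independent i.i.d. Bernoulli($p$) sequences.

Let $E_c$ be the number of failures before the first success, plus an independent fractional part chosen so that $P(E_c\ge y)=q^y$ for real $y\ge0$. Then $c$ is unsplit exactly when $E_c\ge|U_c(\mathcal I)|$. Take $\tau_c=\sigma_ca(E_c)/K$. ∎

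The final loads may depend on the resistances. To control this dependence, we approximate loads by linear functions, uniformly over target sets. For a bin $x$ and $c\in\mathcal B_x$, put
$$z_v=m\,a_v(x),\qquad V_x=\{v\in[x-2\Gamma,x):\eta\le z_v\le\ell^2\},\qquad\xi_{vc}=\mathbf 1\{v\notin\mathrm{AN}[i]\},$$
$$\Psi_c(J)=\sqrt p\sum_{v\in J\cap V_x}z_v\xi_{vc},\qquad\lambda_x(J)=\sqrt p\sum_{v\in J\cap V_x}z_ve^{-z_v}.$$

For $v\in V_x$ we have $x-t_v=(\ell+O(\log\ell))/\mu$. So $V_x$ and its weights depend only on edges to the left of $x$. Also $\mathrm{AN}[i]$ contains no head of $\mathcal B_x$. Hence $\Psi_c(J)$ is $\mathcal F_x$-measurable for fixed $J$.

As $x$ advances by $b$, $\log z_v$ advances by $\mu b$. Since $\int_0^\infty ze^{-z}\,dz/z=1$, a Riemann sum gives
$$\bar n\sum_{x\in\mathcal X}\lambda_x(J)\le(1+o(1))|J|\quad\text{for every }J.\tag{4}$$

Call $J$ *light at $x$* if $|J\cap[x-2\Gamma,x)|\le\ell^3/\sqrt p$. This fails for only $O(|J|/(\ell\bar n))$ bins, and it implies
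$$\sqrt p\sum_{v\in J\cap V_x}z_v\le\ell^5.\tag{5}$$

Finally, let $\mathcal P\subseteq[1,d]$ consist of the regular vertices of $R$ and one end $v_c$ of each regular candidate, chosen in any way.

**Lemma 6.** *Fix a continuous $\omega$ on $[1/K,K]$. W.o.p., uniformly over bins $x$ and sets $J$ light at $x$:*

*(a) $\Psi_c(J\cap\mathcal P)-o(1)\le\Lambda_c(J)\le\Psi_c(J)+o(1)$ for all $c\in\mathcal B_x$;*

*(b) $\sum_{c\in\mathcal B_x}\omega(\sigma_c)\big(\Psi_c(J)-\lambda_x(J)\big)=o(|\mathcal B_x|+\bar n)$;*

*(c) $\sum_{c\in\mathcal B_x}\big(\Psi_c(J\cap\mathcal P)-\lambda_x(J\cap\mathcal P)\big)^2=o(|\mathcal B_x|+\bar n)$.*

*Proof. Additivity on $\mathcal P$.* Let $Q\subseteq\mathcal P\cap V_x$ with $1\le|Q|\le p^{-0.6}$, and put $y_0=\max_{v\in Q}t_v\le x-L$. The times $t_v$ differ by less than $H$. The sets $\mathrm{DE}[v]\cap(-\infty,y_0)$, $v\in Q$, are disjoint. Otherwise two regular special vertices would be joined by four monotone paths within distance $5H$. Each of these sets has size between $m$ and $p^{-o(1)}$. Lemma 2(2) therefore gives
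$$a(n_Q(y))=(1+O(\eta))\sum_{v\in Q}a_v(y),\qquad y\ge x-L.\tag{6}$$

*Parts (b) and (c).* Condition on the set of thin vertices and on all edges that do not cross the cut between $x-1$ and $x$. This determines $\mathcal B_x$, the $\sigma_c$, the $A_c$, and all descendant sets to the left of $x$. By Lemma 2(2), we may assume $|A_c|=(1+O(\eta))m$.

The crossing edges into different vertices remain independent. For a vertex of $A_c$, they are conditioned on an event of probability at least $1-p^{1/2-o(1)}$, because two short crossing edges suffice to make that vertex non-thin.

For $Q\subseteq[1,x)$, we have $\prod_{v\in Q}\xi_{vc}=1$ exactly when no edge joins $\mathrm{DE}[Q]\cap(-\infty,x)$ to $A_c$. These events are conditionally independent over $c\in\mathcal B_x$. Each has probability
$$q^{n_Q(x)|A_c|}+O(p^{0.4}),\quad\text{and at most }2q^{n_Q(x)|A_c|}.\tag{7}$$

Apply Hoeffding's inequality, with deviation $O(\ell\sqrt{|\mathcal B_x|})$, to every $Q$ of size at most two. For $Q=\{v\}\subseteq V_x$, Lemma 2(2) shows that (7) equals $e^{-z_v}+O(\eta)$. For distinct $v,v'\in\mathcal P\cap V_x$, (6) shows that it equals $e^{-z_v-z_{v'}}+O(\eta)$. In these respective cases, w.o.p.
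$$\sum_c\omega(\sigma_c)(\xi_{vc}-e^{-z_v})\quad\text{and}\quad\sum_c(\xi_{vc}-e^{-z_v})(\xi_{v'c}-e^{-z_{v'}})$$
are $O(\eta(|\mathcal B_x|+\bar n))$. Now (b) and (c) follow from (5), since $\eta\ell^{10}\to0$ and the diagonal terms in (c) total at most $\sqrt p\,\ell^7|\mathcal B_x|$.

*Part (a).* If $z_v>\ell^2$, then $\mu n_v(x)|A_c|\ge\ell^2/2$, so w.o.p. $\xi_{vc}=0$ by (7). By Lemma 2(1), this covers every $v\in[1,x-2\Gamma)$. The definitions also give
$$\frac{\sigma_c}K\,a_v(j-L)=(1+O(\eta))\sqrt p\,z_v .$$
For the upper bound, apply Lemma 2(3) to $(J\setminus\mathrm{AN}[i])\cap[x-2\Gamma,x)$ at $y=j-L<x$. Vertices with $z_v<\eta$ contribute $O(\eta\ell^3)$. For the lower bound, apply (6) to $(J\cap\mathcal P\cap V_x)\setminus\mathrm{AN}[i]$. By (5), the relative errors $O(\eta)$ are additive errors $o(1)$. ∎

### A.7 The lower bounds in Theorem 2, and Theorem 1(2)

Take any policy with $\mathbb E|\mathcal I|\le\rho N$. Fix $\gamma>0$, put $\rho'=\rho+2\gamma$, and define
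$$h_c(y)=\min\{1,\ (\tau_c-y-\gamma)_+/\gamma\}.$$
If $\mathcal I$ is light at $x$, Lemmas 5 and 6(a) give $\mathbf 1\{c\text{ unsplit}\}\ge h_c(\Psi_c(\mathcal I))$ for $c\in\mathcal B_x$. For fixed $y\ge0$,
$$\bar h_c(y):=\mathbb E[h_c(y)\mid\mathcal F_x]\ge f_c(y+2\gamma).$$

The advantage that a policy can gain by reacting to the resistances is at most
$$D_x=\max_{J\text{ light at }x}\Big|\sum_{c\in\mathcal B_x}\big(h_c(\Psi_c(J))-\bar h_c(\Psi_c(J))\big)\Big|.$$
By (5), each vector $(\Psi_c(J))_c$ is a nonnegative combination of the at most $d$ vectors $(\xi_{vc})_c$, with total weight at most $\ell^5$. Applying (1) given $\mathcal F_x$, and then the sub-Gaussian maximal inequality,
$$\mathbb E[D_x\mid\mathcal F_x]\le2\sqrt{|\mathcal B_x|}+\frac{4\ell^5}\gamma\,\mathbb E_\varepsilon\max_{v\in V_x}\Big|\sum_c\varepsilon_c\xi_{vc}\Big|=O\big(\ell^6\sqrt{|\mathcal B_x|}\big).$$
Since $\mathbb E|\mathcal B_x|=O(\bar n)$, we get $\mathbb ED_x=o(\bar n)$.

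Convexity gives $f_c(y+2\gamma)\ge f_c(\rho')-|f_c'(\rho')|(y-\rho)$. Discard the bins where $\mathcal I$ is not light. Also discard those where $|\mathcal B_x|$, $\sum_cf_c(\rho')$ or $\sum_c|f_c'(\rho')|$, divided by $\bar n$, differs from its limit in Lemma 4 by more than a sufficiently slowly vanishing tolerance. In expectation this discards $o(|\mathcal X|)$ bins. By Lemma 6(b), each remaining bin has at least
$$\bar n\Big[F(\rho')-|F'(\rho')|\big(\lambda_x(\mathcal I)-\rho\big)-o\big(1+\lambda_x(\mathcal I)\big)\Big]-D_x$$
unsplit candidates.

Sum over bins and use (4). The number $S$ of regular unsplit candidates in $\bigcup_x\mathcal B_x$ satisfies
$$S\ge NF(\rho')-|F'(\rho')|\,(|\mathcal I|-\rho N)-Z,\qquad\mathbb E|Z|=o(N).\tag{8}$$
The error is uniform over policies.

Regular candidates are vertex-disjoint, so at most $|\mathcal I|$ of them contain a target. At least $S-|\mathcal I|$ disjoint tied edges remain, and
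$$\mathbb ET\ge(F(\rho')-\rho-o(1))N.$$
Let $\gamma\to0$ and $K\to\infty$. Lemma 1 gives the lower bound on $\mathcal R_{\rm ad}$.

For a passive policy, $\mathcal I$ is, given its size, a uniform set of positions independent of the edges. It meets $O(\sqrt p\,N)=o(N)$ candidates in expectation. So (8) also gives the lower bound on $\mathcal R_{\rm pa}$.

Finally, suppose that $\rho<1$ and $|\mathcal I|\le\rho N$ always. Choose $K$ and $\gamma$ with $F(\rho')>\rho$. By (8), the number of disjoint tied edges tends to infinity in probability. Lemma 1 then proves Theorem 1(2). ∎

### A.8 Proof of Theorem 3

Two variables tied at the end were tied throughout. If $\theta=1$, the first of them to be visited would have been targeted. This proves the last assertion.

Call a count *negligible* if $\lim_{K\to\infty}\limsup_{d\to\infty}\mathbb E[\text{count}]/N=0$. For a regular candidate, let $v_c$ be its end with higher priority, and call $c$ *flagged* if the coin of $v_c$ succeeds. Put $\mathcal I'=\mathcal I\cap\mathcal P$.

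**Step 1: almost every pilot class is a candidate.** The passive case of A.7, with $\rho=\delta$, shows that in expectation at least $(F(\delta)-o(1))N$ regular candidates with $i>2\Gamma$ are tied after the pilot. By Lemma 3, all other tied pairs with $i>2\Gamma$ are negligible in number.

Call a pilot class *simple* if it consists of the two ends of a regular candidate. Every vertex of a non-simple class belongs to a tied pair that is not a regular candidate. Allowing for $[1,4\Gamma]$ as in A.4, the vertices and edges inside non-simple classes are therefore negligible. Consequently $|\mathcal I\setminus\mathcal I'|$ is negligible. Lemma 3 also gives $\mathbb E|\mathcal I|=O(N)$.

Let $c=(i,j)$ be a simple class. Any $v\in\mathrm{AN}[j]\setminus(R\cup\{i,j\})$ has a strictly smaller pilot signature than $j$. So the decision to target $v$ is made before $c$ is visited. Hence:

> A simple class $c$ contributes the target $v_c$ if it is flagged and unsplit by the final set $\mathcal I$. Otherwise it contributes no target.

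**Step 2: comparison sets.** For $t\in(0,\infty]$, let
$$J(t)=(R\cap\mathcal P)\cup\{v_c:c\text{ regular and flagged},\ \tau_c\ge t\}.$$
Given $R$ and the short edges, the choices of ends, the flags and the resistances of regular candidates are independent. Apply Lemma 4 with anchors $t_i$ and $t_j$, and then Chebyshev's inequality. The number of $v\in J(t)$ with $t_v$ in a given interval of length $b$ inside $[\Gamma,d-\Gamma]$, divided by $\bar n$, tends to $\delta+\theta F(t)$ in $L^1$.

Up to an $L^1$ error $o(1)$, $\lambda_x(J(t))$ is a weighted sum of these normalized counts. The weights $pb\,ze^{-z}$ are deterministic and total $1+o(1)$, as in (4). Thus
$$\bar n\sum_x\mathbb E\big|\lambda_x(J(t))-\delta-\theta F(t)\big|=o(N).\tag{9}$$

**Step 3: loads are nearly constant within bins.** Call $c$ *live* if $\tau_c\ge\delta/2$. Call a bin *good* if:

* $\mathcal I$ is light there and $|\mathcal B_x|\le2\nu(1)\bar n$;
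* both $\sum_{c\in\mathcal B_x}f_c(\delta/2)$ and the number of live candidates in $\mathcal B_x$ are at most $3\bar n/\delta$.

Since $F(\delta/2)\le2/\delta$, Lemmas 4 and 5 show that the other bins contain $o(N)$ candidates in expectation. In a good bin, Lemma 6(a) gives
$$|\Lambda_c(\mathcal I)-\lambda_x(\mathcal I')|\le|\Psi_c(\mathcal I')-\lambda_x(\mathcal I')|+\Psi_c(\mathcal I\setminus\mathcal I')+o(1).$$
By Lemma 6(c), the first term sums to $o(N)$ over good bins.

For the second term, apply Hoeffding's inequality given $\mathcal F_x$. W.o.p., for every $v\in V_x$,
$$\sum_{c\in\mathcal B_x}\xi_{vc}\big(\mathbf 1\{c\text{ live}\}-f_c(\delta/2)\big)=O\big(\ell\sqrt{|\mathcal B_x|}\big).$$
Together with (5), Lemma 6(b) and (4), this gives
$$\sum_{x\text{ good}}\ \sum_{c\in\mathcal B_x\text{ live}}\Psi_c(\mathcal I\setminus\mathcal I')\le\Big(\frac3\delta+o(1)\Big)|\mathcal I\setminus\mathcal I'|+o(N).$$
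The factor $3/\delta$ does not depend on $K$, so the right side is negligible. Hence, for every $\gamma>0$, all but a negligible number of live candidates satisfy
$$|\Lambda_c(\mathcal I)-\lambda_x(\mathcal I')|\le\gamma.\tag{10}$$

In good bins we also have $\Lambda_c(\mathcal I)\ge\Psi_c(\mathcal I')-o(1)$ and $\lambda_x(\mathcal I')\ge\lambda_x(J(\infty))$. By Lemma 6(c) and (9), in expectation only $o(N)$ candidates have load below $\delta/2$. So the unsplit candidates that are not live are negligible.

**Step 4: the fixed point.** For $0<s\le t\le\infty$, call $(s,t)$ a *bracket* if, for every $\gamma>0$, the following are negligible:

* the unsplit candidates with $\tau_c<s-\gamma$;
* the split candidates with $\tau_c\ge t+\gamma$.

Step 3 shows that $(\delta/2,\infty)$ is a bracket.

Let $(s,t)$ be a bracket and $0<\gamma<s$. By Step 1, $J(t+\gamma)\subseteq\mathcal I'\subseteq J(s-\gamma)$ up to negligible sets. By (4), (9) and Markov's inequality,
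$$\delta+\theta F(t+\gamma)-\gamma\le\lambda_x(\mathcal I')\le\delta+\theta F(s-\gamma)+\gamma$$
outside a set of bins whose size times $\bar n$ is negligible. A good bin has at most $3\bar n/\delta$ live candidates. By (10), all but a negligible number of live candidates therefore have load within $\gamma$ of this interval.

Recall that $c$ is unsplit exactly when $\tau_c\ge\Lambda_c(\mathcal I)$. Since $F(u)\to1/u$ and $\gamma$ is arbitrary, $(g(t),g(s))$ is a bracket, where $g(u)=\delta+\theta/u$.

The fixed points of $g$ are $\rho$ and $\rho_-=\delta-\rho$, with $|\rho_-|<\rho$, and
$$\frac{g(u)-\rho}{g(u)-\rho_-}=\frac{\rho_-}{\rho}\cdot\frac{u-\rho}{u-\rho_-}.$$
So the iterates of $g$ converge to $\rho$ from every point of $(0,\infty]$. For each tolerance, finitely many iterations suffice. Hence $(\rho,\rho)$ is a bracket.

By Lemmas 4 and 5, the numbers of flagged and unflagged regular unsplit candidates now differ negligibly from $\theta N/\rho$ and $(1-\theta)N/\rho$. By Step 1, $|\mathcal I|$ differs negligibly from $\delta N+\theta N/\rho=\rho N$, and $T$ exceeds $(1-\theta)N/\rho$ by at most a negligible amount. Neither $|\mathcal I|$ nor $T$ depends on $K$, so the theorem follows. ∎

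### A.9 Completing Theorems 1 and 2 and Corollary 1

*Adaptive upper bounds.* If $\rho\le1$, choose $0<\delta<\rho_0<\rho$ and $\theta=\rho_0(\rho_0-\delta)$. By Theorem 3, SweepSort meets the expected budget for large $d$, and
$$\mathbb ED_{top}\le\frac N2\Big(\frac1{\rho_0}-\rho_0+\delta+o(1)\Big).$$
Let $\delta\to0$ and $\rho_0\to\rho$.

If $\rho>1$, choose $1<\rho_0<\rho$, $\theta=1$ and $\delta=\rho_0-1/\rho_0$. The error is zero and $|\mathcal I|/N\to\rho_0$ in $L^1$. This completes Theorem 2. Stopping the algorithm at $\lfloor\rho N\rfloor$ targets proves Theorem 1(1).

*Passive exact recovery.* Let $n=\lfloor1/p\rfloor$. The graph induced on $[1,n]$ has $\binom n2pq^{2(n-2)}\sim n/(2e^2)$ isolated edges in expectation. By Chebyshev's inequality it has at least $n/20$ with probability $1-o(1)$. The ends of such an edge have no other ancestors in $[1,d]$, so the edge stays tied unless one of its ends is targeted.

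A uniform set of at most $cd$ positions misses each of these edges with probability at least $(1-c)^2-o(1)$, and these events are negatively correlated. The number of missed edges therefore tends to infinity in probability. Lemma 1 proves Theorem 1(3).

*Corollary 1.* For $\alpha<2/3$, apply Theorem 1. For $\alpha\ge2/3$, the isolated edges and Lemma 1 show that every policy with at most $n/40$ targets succeeds with probability $o(1)$. Conversely, SweepSort with $\delta=\theta=1$ targets only pilot vertices and members of pilot classes. By Lemma 3, its expected cost is $O(N+\Gamma)=d^{\alpha+o(1)}$. Stopping it at twice its expected cost gives success probability at least $1/2$. ∎
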